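# Inheriting Near-Optimal Generalization through Knowledge Distillation from Rotation-Invariant Bayesian Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many high-dimensional learning problems have a hard phase, where the data suffice for good generalization but no efficient algorithm is known to achieve it. We ask whether a student can cross this phase by knowledge distillation, using only a teacher's outputs on the training set. We consider binary classification with $N$-dimensional standard Gaussian inputs, $O(N)$ samples, and class probabilities bounded away from 0 and 1. The teacher is the posterior of a correctly specified, rotation-invariant prior with a dimension-free smoothness bound. Examples include fully connected Gaussian networks of fixed depth and arbitrary widths, and smooth multi-index models. We prove that the outputs of $O(\log N)$ posterior samples let a spectral student come within any fixed $\varepsilon$ of the Bayes-optimal error in $O(N^3)$ operations, at all but $\varepsilon N$ sample sizes. The student knows neither the architecture nor the prior. If it sees only a fixed fraction of the input coordinates, it approaches the best prediction from those coordinates given the teacher's complete data. Finally, for some smooth single-index priors, the same guarantee with one posterior sample would solve a problem that is hard for statistical-query and low-degree algorithms.

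## I. Introduction

Knowledge distillation (KD) trains a cheap student on the outputs of an expensive teacher [1]. When the teacher is evaluated only on its own training set, it is not obvious what these outputs add. If the student sees the full inputs, they contain no new information about the target. Any benefit must then come from the computation the teacher has done, or from a prior that the student does not know.

Saglietti and Zdeborová [2] studied this question with the replica method, for linear classifiers on a Gaussian mixture and a student restricted to a fraction of the coordinates. With a ridge-regularized teacher, they found no improvement over tuning the student's own regularizer. With a proxy for the Bayes-optimal teacher, the student nearly reached its Bayes bound. They left open what happens for networks with hidden layers.

Hidden layers change the nature of the question. In the model of [2], a Hebbian formula already attains the Bayes error. In models with nonlinear features, the Bayes error is often believed to be out of reach of every efficient algorithm [3–7]. A Bayes-optimal teacher then knows something that the student apparently cannot compute, and we can ask whether it can still be inherited.

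Existing theory explains other benefits of KD. Soft labels reduce the variance of risk and gradient estimates [8, 9]. In generalized linear models they accelerate stochastic gradient descent without changing its limit [10]. Computational advantages have been proved for particular target classes, such as juntas, decision trees and sparse parities. Those results use queries, hidden representations or intermediate checkpoints of the teacher [11–13]. Bayesian ensembles are also used as teachers in practice, through their mean [14] or their spread [15]. We are not aware of an earlier result showing that training-set outputs let an efficient student approach the Bayes error across a general class of models with hard phases.

### A. Main contributions

We give the student the separate outputs of several posterior samples, called *replicas* of the teacher. The inputs are standard Gaussian, the labels are noisy, and the number of samples is $M=O(N)$. The prior is correctly specified, rotation-invariant and mildly smooth. Under these assumptions we prove the following.

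- With $O(\log N)$ replicas, one explicit algorithm comes within $\varepsilon$ of the Bayes error for every such prior, at all but $\varepsilon N$ values of $M$ (Theorem 1). There is no threshold on $M/N$, so the result applies inside hard phases.
- The student is a polynomial in a bounded number of linear features and the input norm, however wide the teacher is. It may be restricted to any fixed fraction of the coordinates.
- The assumptions hold for fully connected Gaussian networks of fixed depth and arbitrary widths, including ReLU networks (Proposition 1).
- For single-index priors and large $M/N$, distilling one replica is at least as hard as learning from noiseless examples (Proposition 2). Known lower bounds for restricted classes of algorithms apply to that problem.

The student is a spectral estimator and does not minimize the usual KD loss. We do not count the teacher's sampling cost, which may be exponential.

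Several ingredients have precedents. Deleting observations by inverse-likelihood weights is standard in Bayesian cross-validation [16]. The posterior covariance of per-sample log-likelihoods, and its principal components, have been used in sensitivity analysis [17, 18]. Our proof is a cavity argument [19], and it follows [20, 21] in obtaining decorrelation at most sample sizes from a telescoping sum. The link between rotation invariance and representer formulas is also classical [22]. The new step is to multiply a posterior covariance entrywise by the input Gram matrix, and to prove that the product reveals the teacher's features.

Section II introduces the framework and Section III the models. Section IV describes the student, Section V states the results, and Section VI discusses their scope. The proofs are in the appendices.

## II. Statistical physics framework with several teacher replicas

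A target $f^*:\mathbb R^N\to[0,1]$ is drawn from a prior. The dataset $\mathcal D_M=\{x_\mu,y_\mu\}_{\mu\le M}$ consists of samples that are independent given $f^*$, with
$$x_\mu\sim\mathcal N(0,I_N),\qquad y_\mu\sim\mathrm{Bernoulli}(f^*(x_\mu)).$$
The likelihood of sample $\mu$ is
$$L_\mu(f)=y_\mu f(x_\mu)+(1-y_\mu)(1-f(x_\mu)).$$
The teacher is the posterior, whose density with respect to the prior is proportional to $\prod_\mu L_\mu(f)$. We write $\langle\cdot\rangle$ for posterior averages and $\bar f=\langle f\rangle$ for the Bayes predictor.

In [2] the student is coupled to one replica of the teacher. Here we draw $K$ independent replicas $f^1,\dots,f^K$ from the posterior and reveal the numbers $f^a(x_\mu)$. The student receives no weights, no gradients and no outputs at other inputs.

We will use the Nishimori identity: $(\mathcal D_M,f^1)$ and $(\mathcal D_M,f^*)$ have the same law.

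## III. Rotation-invariant models

Let $\|\cdot\|$ be the Gaussian $L^2$ norm, and let $h=\sum_jh_j$ be the decomposition of a function by Hermite degree. Define
$$\|h\|_s^2=\sum_{j\ge0}(1+j)^s\|h_j\|^2 .$$
Fix $0<c<1/2$, $1<s\le2$ and $\Lambda<\infty$. A prior is *admissible* if it satisfies three conditions.

1. **Label noise.** The function $f$ takes values in $[c,1-c]$.
2. **Rotation invariance.** For every orthogonal matrix $O$, the function $x\mapsto f(Ox)$ has the same law as $f$.
3. **Smoothness.** We have $\mathbb E\|f\|_s^2\le\Lambda$. Also, $f$ is Lipschitz with an integrable Lipschitz constant, for which no uniform bound is required.

The prior may otherwise depend on $N$ in any way. For example, $f(x)=F(Wx)$ is admissible if $W$ has $k$ uniformly random orthonormal rows and $F:\mathbb R^k\to[c,1-c]$ is a fixed function with two bounded derivatives. The following examples may have any width.

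**Proposition 1.** *Consider a fully connected network with scalar output $z(x)$. Its weights and biases are independent centered Gaussians, with variance $1/\text{fan-in}$ for weights and $1$ for biases. Suppose the activation is Lipschitz and its derivative has bounded variation. Then $f=c+(1-2c)/(1+e^{-z})$ is admissible with $s=9/8$ and with $\Lambda$ depending only on the depth and the activation.*

### A. Sub-optimal performance of efficient algorithms

Admissible priors include problems with large computational gaps. Take $f(x)=F(w\cdot x)$ with $w$ uniform on the unit sphere. The *generative exponent* $k^*$ of $F$ is the least $k\ge1$ such that $\mathbb E[\mathrm{He}_k(z)\mid F(z)]$ is not almost surely zero, for $z\sim\mathcal N(0,1)$.

Damian, Pillaud-Vivien, Lee and Bruna [5] consider the task of distinguishing noiseless examples $(x,f(x))$ from examples whose outputs are independent of their inputs. They prove that statistical-query algorithms with polynomially many queries, and low-degree polynomial tests, need a sample size of order $N^{k^*/2}$, up to logarithmic factors. They also construct smooth bounded links with every value of $k^*$. By one of their examples,
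$$F(z)=\tfrac14+z^2e^{-z^2}$$
has $k^*=4$. Exhaustive search needs only $O(N)$ samples for any of these models.

### B. Teacher-student mismatch

As in [2], the student may be restricted to a fraction $\eta\in(0,1]$ of the coordinates. Let $n=\lceil\eta N\rceil$, and let $u\in\mathbb R^n$ be the first $n$ coordinates of $x$. The student's entire input is
$$\big(u_\mu,\ y_\mu,\ f^1(x_\mu),\dots,f^K(x_\mu)\big)_{\mu\le M}.$$
We compare its output $\hat p(u)$ with
$$p_M(u)=\mathbb P(y=1\mid u,\mathcal D_M)=\mathbb E_x[\bar f(x)\mid u],$$
and define the excess error
$$\mathcal E_M=\mathbb E\|\hat p-p_M\|^2 .$$
The benchmark $p_M$ is the best prediction from $u$ given the *complete* training inputs. It is therefore at least as good as Bayes-optimal learning from the pairs $(u_\mu,y_\mu)$. The quantity $\mathcal E_M$ equals the excess square loss over this benchmark. Thresholding $\hat p$ at $1/2$ gives excess classification error at most $2\sqrt{\mathcal E_M}$.

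## IV. Knowledge distillation in rotation-invariant models

The student can compute every $L_\mu(f^a)$ from its input. It has three integer parameters $m,r,D$ and proceeds as follows.

1. **Set aside $m$ samples.** Put $M'=M-m$. Accept each replica $f^a$ independently with probability $\prod_{\mu>M'}c/L_\mu(f^a)$. Keep the first $K'=\lfloor c^mK/2\rfloor$ accepted replicas, and write $[\,\cdot\,]$ for the average over them. If too few are accepted, or if $M\le m$, output $1/2$.

2. **Measure the fluctuations.** Form the $M'\times M'$ matrix with zero diagonal and off-diagonal entries
$$\hat B_{\mu\nu}=\frac{u_\mu\cdot u_\nu}{n}\left(\frac{[\,1/(L_\mu L_\nu)\,]}{[\,1/L_\mu\,]\,[\,1/L_\nu\,]}-1\right).\tag{1}$$

3. **Extract features.** Let $U$ have rows $u_1,\dots,u_{M'}$. Let $\Pi$ be the projector on the top $r$ left singular vectors of $U^\top\hat B$.

4. **Fit the read-out.** Let $\mathcal V$ be the space of polynomials of degree at most $D$ in $u$ that depend only on $\Pi u$ and $|u|$. Its dimension is at most $(D+1)^{r+1}$. Products of Hermite and Laguerre polynomials give an explicit orthonormal basis $(e_i)$. Output
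$$\hat p=\sum_i\Big(\frac1m\sum_{\mu>M'}y_\mu e_i(u_\mu)\Big)e_i .$$

The following heuristic motivates Eq. (1) and is not used in the proofs. Consider a single-index teacher with $\eta=1$. Let $\gamma_\mu$ be the derivative of the leave-one-out log-likelihood of sample $\mu$ with respect to its cavity field. Two outputs fluctuate together in proportion to the overlap of their inputs, so the parenthesis in Eq. (1) contains a term proportional to $\gamma_\mu\gamma_\nu\,(x_\mu\cdot x_\nu)/N$. Multiplying by the overlap again makes it a square, which leaves a rank-one signal $\gamma_\mu\gamma_\nu/N$. The vector $\sum_\mu\gamma_\mu x_\mu$ then points along the Bayes estimate of the weights.

## V. Main results

### A. Learning from a Bayes-optimal ensemble

**Theorem 1.** *Fix $c,s,\Lambda$ as above, $\eta\in(0,1]$, $\bar\alpha>0$ and $\varepsilon>0$. There are integers $m,r,D,K_0,N_0$, depending only on these six numbers, with the following property. For every $N\ge N_0$ and every admissible prior, the student of Section IV with $K=\lceil K_0\log N\rceil$ replicas satisfies*
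$$\mathcal E_M\le\varepsilon\quad\text{for all but at most }\varepsilon N\text{ of the sample sizes }1\le M\le\bar\alpha N .$$
*It uses $O(N^3)$ arithmetic operations. The conclusion also holds if the teacher's outputs are rounded to multiples of $1/N$.*

Any interval of ratios $M/N$ contains order $N$ sample sizes. The exceptional set can therefore be made an arbitrarily small fraction of any hard phase. In particular, for the models of Section III A, the student approaches the Bayes error with $O(N)$ samples whatever the generative exponent.

The theorem also says that the Bayes predictor is compressible. At most sample sizes in the proportional regime, it is close to a function of boundedly many linear features and the input norm. For deep networks with wide layers, reductions to a single-layer model were derived in [23, 24]. Here no architecture is assumed.

The proof compares two kernels:
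$$T(x,x')=(u\cdot u')\,\mathrm{Cov}\big(f(x),f(x')\big),\qquad \Gamma(x,x')=\big\langle\nabla_uf(x)\cdot\nabla_uf(x')\big\rangle,\tag{2}$$
where the covariance is under the posterior. The student can estimate a leave-two-out version of $T$ on the training set, while $\Gamma$ determines the teacher's features. Rotation invariance implies that $T$ dominates $\Gamma$ as an operator, up to a bounded factor and a vanishing error. A cavity argument transfers this inequality to the training set. We do not assume replica symmetry or concentration of overlaps.

### B. Limits of KD with one replica

**Proposition 2.** *Let $\eta=1$ and $f(x)=F(w\cdot x)$, where $w$ is uniform on the unit sphere and $F:\mathbb R\to[c,1-c]$ is Lipschitz. For every $\varepsilon>0$ there is $\alpha_0$ such that the following holds for all $M\ge\alpha_0N$. Any student that achieves $\mathcal E_M\le\varepsilon$ with $K=1$ yields an algorithm that takes $M$ noiseless examples $(x_\mu,f^*(x_\mu))$ and returns $\hat p$ with $\mathbb E\|\hat p-f^*\|^2\le4\varepsilon$. The extra cost is $O(M)$ operations.*

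For small $\varepsilon$, validating this predictor on a few more examples solves the testing problem of Section III A with $O(N)$ samples. When $k^*\ge3$, this is below the lower bounds of [5]. The proposition thus gives evidence that one replica is insufficient, although logarithmically many suffice.

This is not an unconditional lower bound on polynomial-time algorithms. The bounds of [5] concern restricted classes, and lattice methods can solve some noiseless problems when given exponentially precise outputs [25]. The reduction also applies to rounded outputs, for which Theorem 1 remains valid.

## VI. Conclusions

For admissible priors, at most sample sizes in the proportional regime, a small student can efficiently inherit a Bayes-optimal teacher's performance to any fixed accuracy. It does so by reading the joint fluctuations of the teacher's outputs on the training set.

Both label noise and rotation invariance serve to produce these fluctuations. With deterministic labels, every replica would reproduce the training labels exactly. With a prior concentrated at one function, every replica would equal that function.

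The theorem does not cover misspecified teachers, sparse or binary weight priors, or non-Gaussian inputs such as the mixture in [2]. Its constants are large: step 1 makes $K_0$ exponential in $m$. It remains open whether a constant number of replicas suffices, and what can be inherited by a student of extensive width from order $N^2$ samples.

## Appendix A: Cavity computations

### 1. Conventions

In Appendices A and B, the sample size $M$ is uniform on $\{1,\dots,\lfloor\bar\alpha N\rfloor\}$ and independent of everything else, except where we sum over it explicitly. The symbols $O_P(1)$ and $o_P(1)$ denote tightness and convergence to zero in probability as $N\to\infty$. All estimates are uniform over admissible priors. Shifting $M$ by a constant changes its law by $O(1/N)$ in total variation, so estimates in probability survive such shifts.

The operators $\nabla$ and $\Delta$ act on $u$ only. We write $h^{\le D}=\sum_{j\le D}h_j$, use $(\cdot,\cdot)$ for the $L^2$ inner product, and use $\mathbb E_x$ for integration over a fresh input. Squared norms of vector fields are summed over components, as are posterior variances, denoted $\mathrm{Var}$. A kernel is identified with its integral operator, so its $L^2$ norm is the Hilbert–Schmidt norm. The matrix $U$ with rows $u_\mu$ satisfies $\|U\|_{\rm op}=O_P(\sqrt N)$.

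We use three Gaussian inequalities:
$$\|(w\cdot x)h\|_t\le3\|h\|_{t+1}\qquad(|w|=1,\ 0\le t\le1),\tag{A1}$$
$$|\mathbb E_x[V\cdot\nabla\varphi]|\le\|V\|_1\|\varphi\|,\tag{A2}$$
$$\mathbb E_x h^4\le9^D\|h\|^4\qquad(\deg h\le D).\tag{A3}$$
For (A1), write $w\cdot x=\partial_w+\partial_w^*$. These operators lower and raise the degree by one, with norms at most $\sqrt j$ and $\sqrt{j+1}$ on degree $j$. Inequality (A2) is the $L^2$ bound on the Gaussian divergence, and (A3) is hypercontractivity [26].

Let $C(x,x')=\mathrm{Cov}(f(x),f(x'))$ and $q=\langle\|f\|_s^2\rangle$, so that $\mathbb Eq\le\Lambda$. The kernels in Eq. (2) have quadratic forms
$$(\varphi,T\varphi)=\mathrm{Var}\,\mathbb E_x[uf\varphi],\qquad(\varphi,\Gamma\varphi)=\big\langle|\mathbb E_x[\varphi\nabla f]|^2\big\rangle.\tag{A4}$$
Both are positive semidefinite. Bessel's inequality gives $T\preceq I$, and we have $\|\Gamma\|\le\operatorname{tr}\Gamma\le q$.

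### 2. Adding one sample

**Lemma 1.**

*(a) $\|C\|=o_P(1)$ and $\mathbb E\|T\|_{s-1}^2=O(1)$, where the latter norm is taken on $\mathbb R^{2N}$.*

*(b) Adding or removing one sample multiplies $\|T\|$ and $\|\Gamma\|$ by at most $1/c$.*

*(c) Adding one sample changes $\bar f$, $T$ and $\Gamma$ by $o_P(1)$ in $L^2$.*

*Proof.* By Bayes' rule,
$$\delta_M:=\bar f_{M+1}-\bar f_M=\pm\frac{C_M(\cdot,x_{M+1})}{\langle L_{M+1}\rangle_M}.$$
The sequence $\bar f_M$ is a martingale. Orthogonality of its increments gives
$$\sum_M\mathbb E\,\mathbb E_{x'}\|C_M(\cdot,x')\|_s^2\le\sum_M\mathbb E\|\delta_M\|_s^2\le\Lambda.\tag{A5}$$
This proves the claims about $C$ and $\bar f$.

For every $x'$ we have $\|C(\cdot,x')\|_s^2\le q$. Hence (A1) gives
$$\|T(\cdot,x')\|_{s-1}^2\le9|x'|^2\|C(\cdot,x')\|_s^2\le18N\|C(\cdot,x')\|_s^2+9q\,(|x'|^2-2N)_+ .$$
The last factor has mean at most $1/2$. Since $T$ is symmetric and $t\mapsto t^{s-1}$ is subadditive, $\|T\|_{s-1}^2\le2\,\mathbb E_{x'}\|T(\cdot,x')\|_{s-1}^2$. Averaging over $M$ and using (A5) proves (a).

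The density ratio of consecutive posteriors lies in $[c,1/c]$. Each quadratic form in (A4) therefore changes by a factor of at most $1/c$. The Hilbert–Schmidt norm is monotone on positive operators, which proves (b).

For (c), note that $\Gamma_M$ is a martingale. The law of total covariance gives
$$\mathbb E[T_{M+1}\mid\mathcal D_M]-T_M=-\mathbb E\big[(u\cdot u')\delta_M(x)\delta_M(x')\mid\mathcal D_M\big].$$
The kernel inside the last expectation has norm $\|\mathbb E_x[uu^\top\delta_M^2]\|_F$, which is at most $9\sqrt n\|\delta_M\|_1^2$ by (A1). Thus, for either $X_M=T_M$ or $X_M=\Gamma_M$,
$$\sum_M\mathbb E\big\|\mathbb E[X_{M+1}\mid\mathcal D_M]-X_M\big\|\le9\Lambda\sqrt n,\qquad\sup_M\mathbb E\|X_M\|\le\sqrt n+\Lambda .$$
The function $\Theta(X)=(1+\|X\|^2)^{1/2}$ has gradient of norm at most one and Hessian at least $\Theta(X)^{-3}I$. Taylor expansion and summation give
$$\sum_{M\le\bar\alpha N}\mathbb E\,\frac{\|X_{M+1}-X_M\|^2}{2\max\{\Theta(X_M),\Theta(X_{M+1})\}^3}=O(\sqrt N).$$
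The sum has order $N$ terms, and the denominator is $O_P(1)$. Hence $\|X_{M+1}-X_M\|=o_P(1)$. ∎

### 3. Consequences of rotation invariance

Define
$$v_\mu=\frac{(2y_\mu-1)\nabla f(x_\mu)}{L_\mu(f)},\qquad\Omega=\frac1n\sum_\mu\big(u_\mu v_\mu^\top-v_\mu u_\mu^\top\big),\qquad g_\mu=\langle v_\mu\cdot\nabla f\rangle\in L^2 .$$
The Nishimori identity gives $\mathbb E\langle|v_\mu|^2\rangle\le\Lambda/c^2$. Therefore
$$\omega:=\langle\|\Omega\|_F^2\rangle\le\frac{4\|U\|_{\rm op}^2}{n^2}\sum_\mu\langle|v_\mu|^2\rangle=O_P(1).$$
For $D\ge1$, put
$$h=\bar f^{\le D},\qquad Y=\nabla h-u\,\Delta h/n .$$
The field $Y$ differs from $\nabla h$ only in the radial direction. Since $\|h\|\le1$, we have $\|\nabla h\|\le\sqrt D$, $\|\nabla^2h\|\le D$ and $\|\Delta h\|\le D\sqrt n$.

**Lemma 2.** *Almost surely $\langle\Omega\rangle=0$ and, for every $D$,*
$$\big\|Y-\langle\Omega\nabla f^{\le D}\rangle\big\|\le4D^{3/2}/\sqrt n.\tag{A6}$$
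*For fixed $D$,*
$$\Big\|Y-\frac1n\sum_\mu u_\mu\,g_\mu^{\le D-1}\Big\|=o_P(1).\tag{A7}$$

*Proof.* Let $A$ be an antisymmetric $n\times n$ matrix. Rotate $u$ and all the $u_\mu$ by $e^{tA}$, keeping the labels fixed. The prior expectations of $\prod_\mu L_\mu(f)$ and $f(x)\prod_\mu L_\mu(f)$ do not depend on $t$.

For almost all inputs, Rademacher's theorem and the integrable Lipschitz constant allow us to differentiate under the expectation at $t=0$. This gives
$$\Big\langle\sum_\mu v_\mu\cdot Au_\mu\Big\rangle=0,\qquad\nabla\bar f(x)\cdot Au=-\Big\langle f(x)\sum_\mu v_\mu\cdot Au_\mu\Big\rangle .$$
The first identity says that $\langle\Omega\rangle=0$. The second, for rotations in the coordinate plane $(i,j)$, reads
$$(u_j\partial_i-u_i\partial_j)\bar f=n\langle\Omega_{ij}f\rangle .$$
Rotations preserve Hermite degree, so we may project this identity on degrees at most $D$. Applying $\partial_j$ and summing over $j$ then gives
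$$(n-1)\nabla h+(\nabla^2h)u-u\,\Delta h=n\langle\Omega\nabla f^{\le D}\rangle .$$
By (A1), $\|(\nabla^2h)u\|\le3\sqrt D\sum_j\|\partial_j\nabla h\|\le3D^{3/2}\sqrt n$. This proves (A6).

Expanding $\Omega$ gives
$$\langle\Omega\nabla f^{\le D}\rangle=\frac1n\sum_\mu u_\mu g_\mu^{\le D-1}-\langle S(f)\rangle,\qquad S(f)=\frac1n\sum_\mu v_\mu\,(u_\mu\cdot\nabla f^{\le D}).$$
By the Nishimori identity, $\mathbb E\|\langle S(f)\rangle\|\le\mathbb E\|S(f^*)\|$.

Set $f=f^*$ and condition on it. The summands are independent, and $\mathbb E[v_\mu\mid x_\mu,f^*]=0$. The $\mu$-th summand has norm $|v_\mu|t_\mu$, where $t_\mu=\|u_\mu\cdot\nabla f^{\le D}\|$. The variable $t_\mu^2$ is a positive quadratic form in $u_\mu$ with trace at most $D$, so $\mathbb Et_\mu^4\le3D^2$.

Split the sum according to whether $t_\mu\le N^{1/4}$. This preserves centering, and gives
$$\mathbb E\|S(f^*)\|\le\frac{(\bar\alpha N^{3/2}\Lambda)^{1/2}}{cn}+\frac{\bar\alpha N^{3/4}}{n}\,\mathbb E\big[|v_1|t_1^2\big]=O(N^{-1/4}).$$
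Together with (A6), this proves (A7). ∎

### 4. Output fluctuations dominate gradients

**Lemma 3.** *There are random variables $Z\ge1$ and $\zeta\ge0$, with $Z=O_P(1)$ and $\zeta=o_P(1)$, such that*
$$\Gamma\preceq ZT+\zeta I .$$

*Proof.* By density, it suffices to test against polynomials $\varphi$ with $\|\varphi\|=1$. All error terms below are independent of $\varphi$. Put
$$a=\mathbb E_x[\varphi\nabla f],\qquad d=\mathbb E_x[f\nabla\varphi].$$
Gaussian integration by parts and (A4) give $(\varphi,T\varphi)=\mathrm{Var}(a+d)$ and $(\varphi,\Gamma\varphi)=\mathrm{Var}\,a+|\langle a\rangle|^2$.

We first bound $\mathrm{Var}\,a$. Let $V=\langle(d-\langle d\rangle)f\rangle$. Applying Cauchy–Schwarz to each component gives
$$\|V\|^2\le\|C\|\,\mathrm{Var}\,d,\qquad\|V\|_s^2\le q\,\mathrm{Var}\,d .$$
By Hölder's inequality, $\|V\|_1^2\le\|C\|^{1-1/s}q^{1/s}\,\mathrm{Var}\,d$. By (A2), $\mathrm{Var}\,d=\mathbb E_x[V\cdot\nabla\varphi]\le\|V\|_1$. Hence $\mathrm{Var}\,d\le\|C\|^{1-1/s}q^{1/s}=o_P(1)$, and
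$$\mathrm{Var}\,a\le2(\varphi,T\varphi)+o_P(1).\tag{A8}$$

We next bound $\langle a\rangle$. Let $a'=\mathbb E_x[\varphi\nabla f^{\le D}]$, so that $\langle|a-a'|^2\rangle\le qD^{1-s}$. By (A1), $|\mathbb E_x[\varphi\,u\,\Delta h]|/n\le3D^{3/2}/\sqrt n$. Integrating (A6) against $\varphi$ therefore gives
$$|\langle a'\rangle-\langle\Omega a'\rangle|\le7D^{3/2}/\sqrt n .$$
Because $\langle\Omega\rangle=0$, we also have $|\langle\Omega a\rangle|\le(\omega\,\mathrm{Var}\,a)^{1/2}$. It follows that
$$|\langle a\rangle|\le(\omega\,\mathrm{Var}\,a)^{1/2}+(1+\sqrt\omega)(qD^{1-s})^{1/2}+7D^{3/2}/\sqrt n .$$
With $D=\lceil n^{1/6}\rceil$, the last two terms are $o_P(1)$. Combining this with (A8) proves the lemma with $Z=2+4\omega$. ∎

We now turn this inequality into a representation with bounded coefficients. Fix $\lambda\in(0,1)$ and let $\Phi=(T+\lambda)^{-1}\Gamma$. View this kernel as a function $x\mapsto\Phi(x)=\Phi(x,\cdot)$ with values in $L^2$, and likewise for other kernels. Let $\Psi(x)$ be the projection of $\Phi(x)$ on the ball of radius $\lambda^{-4}$ in $L^2$.

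The projection is 1-Lipschitz. Hence, for two posteriors distinguished by a prime, the resolvent identity gives
$$\|\Psi-\Psi'\|\le\lambda^{-1}\|\Gamma-\Gamma'\|+\lambda^{-2}\|T-T'\|\,\|\Gamma'\|.\tag{A9}$$

**Lemma 4.** *For every $R<\infty$,*
$$\lim_{\lambda\to0}\limsup_{N\to\infty}\ \mathbb E\big[\mathbf 1\{\|\Gamma\|\le R\}\,\|\Gamma-T\Psi\|^2\big]=0 .$$

*Proof.* The kernel $\Gamma-T\Phi=\lambda(T+\lambda)^{-1}\Gamma$ has norm at most $\|\Gamma\|$. The event $\zeta\le\lambda$ has probability tending to one. On it, $\Gamma\preceq Z(T+\lambda)$, so
$$\|\Gamma-T\Phi\|^2\le\lambda\operatorname{tr}\big[\Gamma(T+\lambda)^{-1}\Gamma\big]\le\lambda Zq .$$

The difference $\Phi-\Psi$ is supported, in its first variable, on a set of Gaussian measure $\tau\le\lambda^8\|\Phi\|^2\le\lambda^6\|\Gamma\|^2$. For any $\varphi$ supported on that set, Cauchy–Schwarz gives $|\mathbb E_x[uf\varphi]|^2\le\sqrt{3\tau}\,\|\varphi\|^2$. Since $T^2\preceq T$, (A4) implies
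$$\|T(\Phi-\Psi)\|^2\le\sqrt{3\tau}\,\|\Phi\|^2\le\sqrt3\,\lambda\|\Gamma\|^3 .$$
On $\{\|\Gamma\|\le R\}$, the error $\|\Gamma-T\Psi\|$ is thus bounded uniformly in $\lambda$. It tends to zero in probability in the stated order of limits, because $Zq$ is tight. ∎

### 5. Passing to the training set

Let $B$ be the $M\times M$ matrix defined as in Eq. (1), with posterior averages in place of empirical averages.

**Lemma 5.** *We have $\mathbb E\|B\|_F^2=O(1)$. For every $\varepsilon'>0$ there is $b<\infty$ such that the following holds for large $N$. With probability at least $1-\varepsilon'$, there are $\psi_1,\dots,\psi_M\in L^2$ with*
$$\sum_\nu\|\psi_\nu\|^2\le bN,\qquad\sum_\mu\Big\|g_\mu-\sum_\nu B_{\mu\nu}\psi_\nu\Big\|^2\le\varepsilon'N .$$

*Proof.* **Cavity expressions.** A subscript $\setminus\mu$ or $\setminus\mu\nu$ means that those samples are removed from the posterior. Define
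$$\sigma_\mu=\frac{2y_\mu-1}{\langle L_\mu\rangle_{\setminus\mu}},\qquad\sigma_{\mu|\nu}=\frac{2y_\mu-1}{\langle L_\mu\rangle_{\setminus\mu\nu}} .$$
Their absolute values lie in $[1,1/c]$. Bayes' rule gives
$$\frac{\langle1/(L_\mu L_\nu)\rangle}{\langle1/L_\mu\rangle\langle1/L_\nu\rangle}=\frac{\langle L_\mu L_\nu\rangle_{\setminus\mu\nu}}{\langle L_\mu\rangle_{\setminus\mu\nu}\langle L_\nu\rangle_{\setminus\mu\nu}} .$$
Applying Bayes' rule to $g_\mu$ as well, we obtain, for $\mu\ne\nu$,
$$nB_{\mu\nu}=\sigma_{\mu|\nu}\sigma_{\nu|\mu}\,T_{\setminus\mu\nu}(x_\mu,x_\nu),\qquad g_\mu=\sigma_\mu\Gamma_{\setminus\mu}(x_\mu).\tag{A10}$$
A removed input is independent of the posterior without it. So $\mathbb E\|B\|_F^2=O(1)$ follows from Lemma 1(a).

**Choice of coefficients.** We may assume $M\ge4$. Fix $R$ and $\lambda$. Let $\theta\in[0,1]$ be a Lipschitz function of $\|T\|+\|\Gamma\|$ that equals one up to $R$ and zero beyond $2R$. Put
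$$\tilde\psi_\nu=\frac{\Psi_{\setminus\nu}(x_\nu)}{\sigma_\nu},\qquad\xi_{\mu\nu}=\theta\Big(nB_{\mu\nu}\tilde\psi_\nu-\sigma_\mu\,(T_{\setminus\mu}\Psi_{\setminus\mu})(x_\mu)\Big).$$
Then $\|\tilde\psi_\nu\|\le\lambda^{-4}$. We claim that
$$\mathbb E\Big\|\frac1{M-1}\sum_{\nu\ne1}\xi_{1\nu}\Big\|^2\to0.\tag{A11}$$

**Removing three samples.** Let a superscript $\circ$ denote quantities computed from the posterior without samples 1, 2 and 3. For $\nu=2,3$, define
$$\xi^\circ_{1\nu}=\theta^\circ\sigma_1^\circ\Big(T^\circ(x_1,x_\nu)\Psi^\circ(x_\nu)-(T^\circ\Psi^\circ)(x_1)\Big).$$
Given $M$ and all samples other than 2 and 3, these two variables are independent and centered. Hence $\mathbb E[(\xi^\circ_{12},\xi^\circ_{13})\mid M]=0$.

By Lemma 1(b), if $\theta$ or $\theta^\circ$ is nonzero, all the kernels $T$ and $\Gamma$ involved have norm at most $R'=2R/c^3$. We may therefore insert indicators of these bounds for the cavity kernels. Each indicator is independent of the inputs at which its kernel is evaluated. In particular, $\xi_{12}$ and $\xi_{12}^\circ$ have bounded second moments given $M$.

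We show that $\mathbb E\|\xi_{12}-\xi_{12}^\circ\|^2\to0$. Put
$$\beta=\theta\,\sigma_{1|2}\,\sigma_{2|1}\,\tilde\psi_2,\qquad\beta^\circ=\theta^\circ\sigma_1^\circ\,\Psi^\circ(x_2).$$
These variables are bounded. Lemma 1(c) and (A9), together with the independence of removed inputs, give
$$\|\beta-\beta^\circ\|=o_P(1),\qquad\theta\sigma_1-\theta^\circ\sigma_1^\circ=o_P(1).$$
By (A10),
$$\begin{aligned}\xi_{12}-\xi^\circ_{12}={}&(T_{\setminus12}-T^\circ)(x_1,x_2)\,\beta-\theta\sigma_1\,(T_{\setminus1}\Psi_{\setminus1}-T^\circ\Psi^\circ)(x_1)\\&+T^\circ(x_1,x_2)\,(\beta-\beta^\circ)-(\theta\sigma_1-\theta^\circ\sigma_1^\circ)\,(T^\circ\Psi^\circ)(x_1).\end{aligned}$$
For the first two terms, bound the prefactors and integrate over the removed inputs. What remains are squared kernel norms that are bounded and $o_P(1)$, by Lemma 1(c), (A9) and $T\preceq I$. These terms therefore vanish in mean square.

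For the last two terms, note that $\|(T^\circ\Psi^\circ)(x_1)\|^2\le\lambda^{-8}\,\mathbb E_{x'}T^\circ(x_1,x')^2$. It thus suffices to prove uniform integrability of
$$\mathbf 1\{\|T^\circ\|\le R'\}\,T^\circ(x_1,x_2)^2 .$$
Split $T^\circ$ at total Hermite degree $J$. The high-degree part has mean square $O(J^{1-s})$ by Lemma 1(a). On the indicated event, the low-degree part has fourth moment at most $9^JR'^4$ by (A3). Since $J$ is arbitrary, uniform integrability follows.

The same comparison holds for $\xi_{13}$. Hence $\mathbb E[(\xi_{12},\xi_{13})\mid M]$ tends to zero in mean. By exchangeability, the left side of (A11), given $M$, equals
$$\frac{1}{M-1}\,\mathbb E\big[\|\xi_{12}\|^2\mid M\big]+\frac{M-2}{M-1}\,\mathbb E\big[(\xi_{12},\xi_{13})\mid M\big].$$
Averaging over $M$ proves (A11).

**Conclusion.** Set $\psi_\nu=n\tilde\psi_\nu/(M-1)$. By (A10),
$$\theta\Big(g_\mu-\sum_\nu B_{\mu\nu}\psi_\nu\Big)=\theta\sigma_\mu\,(\Gamma_{\setminus\mu}-T_{\setminus\mu}\Psi_{\setminus\mu})(x_\mu)-\frac1{M-1}\sum_{\nu\ne\mu}\xi_{\mu\nu}.$$
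Choose $R$ so that $\mathbb P(\theta<1)\le\varepsilon'/4$. By Lemma 4 and (A11), we can then choose $\lambda$ so that the mean square of the right side is as small as we wish for large $N$. Exchangeability and Markov's inequality give the second bound of the lemma with probability at least $1-\varepsilon'/2$.

Finally, $M\ge\varepsilon'\bar\alpha N/4$ with probability at least $1-\varepsilon'/2$. On that event, $\sum_\nu\|\psi_\nu\|^2\le\lambda^{-8}n^2M/(M-1)^2\le bN$ for a constant $b$. ∎

## Appendix B: On the performance of the student

We now prove Theorem 1.

### 1. The retained replicas

Extend the replicas to an infinite sequence, and let an idealized student keep the first $K'$ accepted ones. Each is accepted with probability at least $c^m$. The actual and idealized students therefore agree except with probability at most $\exp(-c^mK/8)=o(1)$. On that event the actual student has error at most one, so it suffices to analyze the idealized student.

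Step 1 is rejection sampling. Given $(\mathcal D_M,f^*)$, the retained replicas are independent draws from the posterior given $\mathcal D_{M'}$. Hence, given $\mathcal D_{M'}$, the projector $\Pi$ is independent of $f^*$ and of the $m$ samples set aside. We apply Appendix A to $\mathcal D_{M'}$.

### 2. The spectral step

Let $G$ be $UU^\top/n$ with its diagonal set to zero. Then $\|G\|_{\rm op}\le\|U\|_{\rm op}^2/n=O_P(1)$. Let $H=\mathrm{diag}(1/L_\mu(f))$, so that $I\preceq H\preceq I/c$. We have
$$B=\langle H\rangle^{-1}\langle HGH\rangle\langle H\rangle^{-1}-G,\qquad\hat B=[H]^{-1}[HGH]\,[H]^{-1}-G.\tag{B1}$$

The matrix Hoeffding inequality [27] concerns an average of $K'$ independent, centered, symmetric $M'\times M'$ matrices of norm at most one. It states that the norm of the average exceeds $t$ with probability at most $2M'e^{-K't^2/8}$. Applying it to $H$ and $HGH$, after centering and rescaling, gives
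$$\|\hat B-B\|_{\rm op}=O_P\Big(\sqrt{(\log N)/K'}\Big).$$
The $(r+1)$-st singular value of $U^\top B$ is at most $\|U\|_{\rm op}\|B\|_F/\sqrt r$. By Weyl's inequality,
$$\|(I-\Pi)U^\top B\|_{\rm op}\le\|U\|_{\rm op}\Big(\frac{\|B\|_F}{\sqrt r}+2\|\hat B-B\|_{\rm op}\Big).$$

Fix $D$, and substitute the approximation of $g_\mu$ from Lemma 5 into (A7). Outside an event of probability $\varepsilon'+o(1)$, we obtain
$$\begin{aligned}\|(I-\Pi)Y\|&\le\frac{\sqrt{\varepsilon'N}}{n}\|U\|_{\rm op}+\frac{\sqrt{bN}}{n}\|(I-\Pi)U^\top B\|_{\rm op}+o_P(1)\\&\le O_P(1)\left(\sqrt{\varepsilon'}+\sqrt{\frac br}+\sqrt{\frac{b\log N}{K'}}\right)+o_P(1).\end{aligned}\tag{B2}$$
The tightness bound on the factor $O_P(1)$ does not depend on $\varepsilon'$, $r$ or $K'$.

### 3. The features approximate the Bayes predictor

Let $u_\perp=(I-\Pi)u$. Let $h^{\rm av}$ be the average of $h=\bar f^{\le D}$ over rotations of $u_\perp$, with all other coordinates fixed. On each sphere of constant $|u_\perp|$, the tangential gradient of $h$ has norm at most $|(I-\Pi)Y|$, because $(I-\Pi)(Y-\nabla h)$ is parallel to $u_\perp$.

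The Poincaré inequality on the sphere, followed by (A1), gives for large $N$
$$\|h-h^{\rm av}\|^2\le\frac{\mathbb E_x\big[|u_\perp|^2\,|(I-\Pi)Y|^2\big]}{n-r-1}\le18D\,\|(I-\Pi)Y\|^2 .$$
The function $\mathbb E_x[h^{\rm av}\mid u]$ belongs to $\mathcal V$. Conditional expectation is a contraction, so
$$\mathrm{dist}(p_{M'},\mathcal V)\le\|\bar f-h\|+\sqrt{18D}\,\|(I-\Pi)Y\|.\tag{B3}$$
This distance is also at most one, and $\mathbb E\|\bar f-h\|^2\le\Lambda D^{-s}$.

Put $\varepsilon_1=\varepsilon^2/(4\bar\alpha)$. Choose, in order, $D$ large, $\varepsilon'$ small, and then $r$ and a constant $K_1$ large. By (B2) and (B3), these choices can be made so that
$$\mathbb E\,\mathrm{dist}(p_{M'},\mathcal V)^2\le\varepsilon_1\tag{B4}$$
whenever $K'\ge K_1\log N$ and $N$ is large. The choices of $D,r,K_1$ do not depend on $m$.

### 4. The read-out

Let $P_{\mathcal V}$ be the orthogonal projection on $\mathcal V$. Given $f^*$ and $\Pi$, each coefficient in step 4 is an unbiased estimate of the corresponding coefficient of $P_{\mathcal V}f^*$, with variance at most $1/m$. Thus, for each fixed $M>m$,
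$$\mathbb E\|f^*-\hat p\|^2\le\mathbb E\|f^*-P_{\mathcal V}\,p_{M'}\|^2+(D+1)^{r+1}/m .$$

Put $\rho_M=\mathbb E\|f^*-p_M\|^2$. Any function $p$ of $u$ that is independent of $f^*$ given $\mathcal D_M$ satisfies
$$\mathbb E\|f^*-p\|^2=\rho_M+\mathbb E\|p-p_M\|^2 .$$
Apply this identity to $\hat p$ at size $M$, and to $P_{\mathcal V}\,p_{M'}$ at size $M'$. We get
$$\mathcal E_M\le\rho_{M-m}-\rho_M+\mathbb E\,\mathrm{dist}(p_{M'},\mathcal V)^2+(D+1)^{r+1}/m .$$

Choose $m\ge(D+1)^{r+1}/\varepsilon_1$, and then $K_0$ so that $K'\ge K_1\log N$. The differences $\rho_{M-m}-\rho_M$ telescope to at most $m$. By (B4), for large $N$,
$$\sum_{M\le\bar\alpha N}\mathcal E_M\le2\varepsilon_1\bar\alpha N+o(N)\le\varepsilon^2N .$$
So at most $\varepsilon N$ sample sizes have $\mathcal E_M>\varepsilon$.

Forming $\hat B$ takes $O(KN^2)$ operations. The matrix product and the singular value decomposition take $O(N^3)$.

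If the outputs are rounded to multiples of $1/N$, cap the acceptance probabilities at one. The acceptance decisions can be coupled to agree with the exact ones with probability $1-O(K/N)$. With the exact decisions, $\Pi$ is still a function of $\mathcal D_{M'}$ and the retained replicas. By (B1), rounding changes $\hat B$ by $O_P(1/N)$ in operator norm, so the same proof applies. ∎

## Appendix C: On fully connected networks

We prove Proposition 1. The range condition is immediate, and rotation invariance follows from that of the first-layer weights. The Lipschitz constant is bounded by a constant times the product of the operator norms of the weight matrices, so it is integrable.

In this appendix, $\nabla$ is the full gradient, and $\kappa$ denotes constants that depend only on the depth and the activation $\phi$. Let $x,x'$ be standard Gaussian vectors with correlation $e^{-t}$, where $0<t\le1$. Let $z,z'$ be the preactivations of one unit at these inputs.

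Given the inputs and the preceding layers, $\nabla z$ and $z-z'$ are centered Gaussians. Induction over layers gives
$$\mathbb E|\nabla z|^4\le\kappa,\qquad\mathbb E(z-z')^2\le\kappa t .$$
The bias of the unit has bounded density and shifts $z$ and $z'$ equally. Integrating over it and using the bounded variation of $\phi'$ gives
$$\mathbb E|\phi'(z)-\phi'(z')|^4\le\kappa\,\mathbb E|z-z'|\le\kappa\sqrt t .$$
By Cauchy–Schwarz,
$$\mathbb E|\phi'(z)\nabla z-\phi'(z')\nabla z'|^2\le\kappa\,\mathbb E|\nabla z-\nabla z'|^2+\kappa t^{1/4}.$$
The left side equals the value of $\mathbb E|\nabla z-\nabla z'|^2$ in the next layer, and that quantity is zero in the first layer. The output sigmoid is one more activation of the same kind. Therefore
$$2\sum_{j\ge1}j\big(1-e^{-(j-1)t}\big)\,\mathbb E\|f_j\|^2=\mathbb E|\nabla f(x)-\nabla f(x')|^2\le\kappa t^{1/4}.$$
Taking $t=1/J$ gives $\sum_{j>J}j\,\mathbb E\|f_j\|^2\le\kappa J^{-1/4}$. Summing over dyadic $J$ and using $\|f\|\le1$ gives $\mathbb E\|f\|_{9/8}^2\le\kappa$. ∎

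## Appendix D: On distillation from one replica

We prove Proposition 2. Given noiseless examples, draw $y_\mu\sim\mathrm{Bernoulli}(f^*(x_\mu))$. Run the student with $f^*(x_\mu)$ in place of $f^1(x_\mu)$. By the Nishimori identity, the joint law of $\mathcal D_M$ and the student's input is unchanged. Hence $\mathbb E\|\hat p-p_M\|^2\le\varepsilon$ still holds.

The posterior mean $p_M$ has mean square error no larger than any other estimator. Compare it with least squares over a $\tau$-net of the sphere with at most $(3/\tau)^N$ points. Hoeffding's inequality and a union bound give
$$\mathbb E\|p_M-f^*\|^2\le\mathrm{Lip}(F)^2\tau^2+O\Big(\sqrt{N\log(3/\tau)/M}\Big).$$
Choose $\tau$ small and then $\alpha_0$ large, so that the right side is at most $\varepsilon$. The triangle inequality gives $\mathbb E\|\hat p-f^*\|^2\le4\varepsilon$. ∎
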